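# Noise Misspecification in Causal Discovery for Linear Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Mixed causal model (LiM) is fitted by adding a logistic likelihood for the binary variables to a Laplace likelihood for the continuous ones. Without binary variables, the Laplace score is known to select the true graph for all noises that are Gaussian scale mixtures. We ask which noises it tolerates when binary variables are present, and show that it tolerates only the Laplace distribution. For every other continuous positive noise density, a wrong graph wins on some tree with at most four variables. This holds even for noises at which the score is correct on every bivariate model. We then solve the problem for general scores of the continuous residuals. A score is consistent at a noise density if and only if that density minimizes the difference between the score and the entropy. We also find the exact worst-case margin by which the truth loses, and show that arbitrarily weak edges suffice to approach it.

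**Keywords:** causal discovery, mixed data, misspecification, score consistency

## 1. Introduction

Non-Gaussian noise makes linear causal models identifiable (Shimizu et al., 2006). Since the noise distribution is unknown, likelihood methods replace it with a working density. For continuous data this is often harmless. In independent component analysis, a wrong density gives a locally stable solution under mild inequalities (Amari et al., 1997), and a log-concave working model is consistent even for sources that are not log-concave (Samworth and Yuan, 2012). For causal graphs, Chaudhuri et al. (2025, 2026) showed that the Laplace working model is consistent over a semiparametric class of noises, namely Gaussian scale mixtures.

Many data sets also contain binary variables. Wei et al. (2018) and Li and Shimizu (2018) combined linear and logistic equations for such data. Zeng et al. (2022) named the combination LiM and gave identifiability conditions that allow non-Laplace noise. Their estimator keeps the Laplace likelihood, and they recall its robustness to super-Gaussian sources in independent component analysis. To our knowledge, whether this robustness survives in the LiM has not been examined.

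Related work falls into two groups. The first studies identifiability for mixed data (Yao et al., 2025; Maeda et al., 2025; Mishra and Mitra, 2026), which does not tell us what a misspecified score selects. The second studies scores for continuous data. A likelihood with estimated noise densities is consistent (Nowzohour and Bühlmann, 2016). The closest negative result is due to Schultheiss and Bühlmann (2023), who showed that the Gaussian score prefers wrong orders when linear non-Gaussian data are fitted by nonparametric regression. Their effect disappears when the regressions are linear. In our setting, every competing model has the same linear and logistic form as the truth.

We make two contributions.

(i) We show that the Laplace score is consistent for the LiM only at Laplace noise. Four variables suffice to expose any other continuous positive density, whereas two do not.

(ii) For general residual scores, we characterize the noises at which the score is consistent and compute its worst-case error exactly. The proof uses weak binary variables to exchange the causes and effects of a continuous variable, while replacing its noise by any prescribed density.

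## 2. Preliminary and Model Definition

Let $\mathcal P$ be the set of densities on $\mathbb R$ with finite variance and finite differential entropy $h$. We write $H$ for the binary entropy, $\gamma_\tau$ for the $N(0,\tau^2)$ density, and $\sigma(u)=1/(1+e^{-u})$. A functional of densities is also applied to random variables having those densities.

The variables $x_1,\dots,x_p$ are continuous for $i\in\mathcal C$ and take values in $\{0,1\}$ for $i\in\mathcal D$. A parameter $\theta$ specifies predictors $\eta_i^\theta=c_i+\sum_j b_{ij}x_j$ whose nonzero coefficients form a directed acyclic graph (DAG). A LiM with parameter $\theta_0$, graph $G_0$ and law $P$ is generated from independent noises as follows.

A1. For $i\in\mathcal C$, $x_i=\eta_i^{\theta_0}+e_i$, where $e_i$ has density $f_i\in\mathcal P$.

A2. For $i\in\mathcal D$, $x_i=\mathbf 1\{\eta_i^{\theta_0}+e_i>0\}$, where $e_i$ is standard logistic.

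Below, "noise density" always refers to A1. We do not need to exclude the Gaussian. We say that $g_n\to g$ *in* $\mathcal P$ if $\int(1+u^2)|g_n-g|\to0$ and $h(g_n)\to h(g)$.

**Definition 1 (Residual score)** *A residual score is a translation-invariant map $S:\mathcal P\to\mathbb R$ such that $\limsup S(g_n)\le S(g)$ whenever $g_n\to g$ in $\mathcal P$. Its excess is $\Delta=S-h$, and $\Delta_*=\inf_{\mathcal P}\Delta$.*

With $r_i=x_i-\eta_i^\theta$ and $\ell(z,\eta)=\log(1+e^\eta)-z\eta$, the population score of $\theta$ is

$$
L(\theta)=\sum_{i\in\mathcal C}S(r_i)+\sum_{i\in\mathcal D}E\,\ell(x_i,\eta_i^\theta).
$$

The score $L(G)$ of a DAG is the infimum over parameters supported on $G$. Penalties such as BIC vanish on this per-observation scale.

The residuals do lie in $\mathcal P$. Indeed, acyclicity gives

$$
r=Ae_{\mathcal C}+(\text{an affine function of }x_{\mathcal D}),\qquad \det A=1, \tag{1}
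$$

and adding a finitely valued variable changes the entropy by a finite amount.

**Definition 2 (Consistency)** *The score is consistent on a LiM if $L(G_0)\le L(G)$ for every DAG $G$. It is consistent at a set $\mathcal N\subseteq\mathcal P$ if it is consistent on every LiM with noise densities in $\mathcal N$.*

Ties are allowed, so inconsistency means that a wrong graph strictly wins.

The main examples are *working likelihoods*. Let $\mathcal Q\subseteq\mathcal P$ be closed under translations, with $|\log q(u)|\le C_q(1+u^2)$ for each $q\in\mathcal Q$, and put

$$
S(g)=\inf_{q\in\mathcal Q}\Big(-\int g\log q\Big).
$$

An infimum of continuous functionals is upper semicontinuous, so this is a residual score. Here $\Delta(g)=\inf_{q\in\mathcal Q}\mathrm{KL}(g\|q)$ and $\Delta_*=0$. For the *Laplace score*, $\mathcal Q$ consists of all Laplace densities (fitted scale), or of those with one given scale (fixed scale). Our results cover both versions.

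**Lemma 3** *(a) Let $P_\theta$ be the LiM with parameter $\theta$ whose noise densities are those of the residuals $r_i$ under $P$. Then*

$$
L(\theta)-L(\theta_0)=\mathrm{KL}(P\|P_\theta)+\sum_{i\in\mathcal C}\big[\Delta(r_i)-\Delta(f_i)\big]. \tag{2}
$$

*(b) For a working likelihood, $L(G)\ge L(\theta_0)$ whenever $G\cup G_0$ is acyclic. In particular, $L(G_0)=L(\theta_0)$.*

**Proof** If $S=h$, then $L(\theta)=-E\log p_\theta(x)$, and $P_{\theta_0}=P$. Adding the excesses gives (a).

In (b), the $G$-parents of $x_i$ are non-descendants of $x_i$ in $G_0$. A binary term is therefore at least its true value. A continuous residual has the form $e_i+v$ with $v$ independent of $e_i$. Conditioning on $v$ gives $-E\log q(e_i+v)\ge S(f_i)$ for every $q\in\mathcal Q$. ■

Thus, when a working likelihood is inconsistent, each best-scoring graph contradicts every true causal order.

We also need the known result for continuous data (Chaudhuri et al., 2025). We include the short proof, a superadditivity argument of the kind used by Pham (2000).

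**Proposition 4** *If $\mathcal D=\emptyset$ and all noises are Gaussian scale mixtures, the fitted-scale Laplace score is consistent.*

**Proof** Here $S(r)=1+\log(2\min_cE|r-c|)$. Write $e_j=\zeta_jZ_j$ with independent scales $\zeta_j>0$ and standard Gaussians $Z_j$, and let $s_j=E|e_j|$. By (1), symmetry and Jensen's inequality,

$$
\min_cE|r_i-c|=\sqrt{2/\pi}\;E\Big(\sum_jA_{ij}^2\zeta_j^2\Big)^{1/2}\ge\Big(\sum_jA_{ij}^2s_j^2\Big)^{1/2}.
$$

By Hadamard's inequality, the product over $i$ is at least $\prod_js_j$. ■

## 3. Consistency Conditions of the Laplace Score

Translate the noise $e\sim f$ so that $0$ is a median. Let $\alpha$ be the fixed scale, or $\alpha=E|e|$ if the scale is fitted. With $\rho(u)=\log(2\alpha)+|u|/\alpha$, both versions satisfy

$$
S(f)=E\rho(e),\qquad S(r)\le E\rho(r)\quad\text{for every residual }r. \tag{3}
$$

### 3.1. Bivariate cases

Two variables already force the tails of the noise to match the working density.

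**Theorem 5** *If the Laplace score is consistent on all bivariate LiMs with noise $f$, then $E\exp(\lambda e)$ is finite for $|\lambda|<1/\alpha$ and infinite for $|\lambda|>1/\alpha$.*

**Proof** By reflection it suffices to treat the right tail.

i) Let $t>0$ and $\pi=P(e>t)>0$. Take $x=e$, let a binary child $z$ have predictor $w(x-t)$, and let $w\to\infty$. The true score tends to $S(f)$. For the graph $z\to x$, use the residual $x-tz$. By (3), its score is in the limit at most $H(\pi)+S(f)-\pi t/\alpha$. Consistency gives

$$
\pi t/\alpha\le H(\pi)\le\pi(1-\log\pi).
$$

Hence $P(e>t)\le\exp(1-t/\alpha)$.

ii) Suppose that $K=\log E\exp(\lambda e)<\infty$ for some $\lambda>1/\alpha$. Take $z\sim\mathrm{Bernoulli}(\pi)$ and $x=e+bz$ with $b>0$. The true score is $S(f)+H(\pi)$. For the graph $x\to z$, we have $S(x)\le S(f)+\pi b/\alpha$. Use the predictor $\eta=\lambda x-K+\log\pi$. For fixed $b$ and $\pi\to0$,

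$$
E\ell(z,\eta)\le E\exp(\eta)-E[z\eta]=H(\pi)-\pi\big[\lambda(b+Ee)-K\big]+O(\pi^2).
$$

The wrong score minus the true score is thus at most

$$
\pi\big[(1/\alpha-\lambda)b-\lambda Ee+K\big]+O(\pi^2).
$$

This is negative if $b$ is large and then $\pi$ is small. ■

Two variables do not force the noise to be Laplace. To show this, we first quantify the separation between the two directions under Laplace noise. In the rest of this subsection, $g(u)=\frac12e^{-|u|}$, and $d$ is the Hellinger distance, with $d^2=\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}$.

A *shift law* has $z\sim\mathrm{Bernoulli}(\pi)$ and $x=a+s(bz+e)$ with $e\sim g$. We label $z$ so that $\pi\le1/2$, and put $\beta=\min(1,|b|)$. A *logistic law* has a Laplace variable $x$, of any location and scale, and a logistic child $z$.

**Lemma 6** *There is a constant $C$ such that $\pi\beta^2\le Cd^2(P_1,P_2)$ for every shift law $P_1$ and every logistic law $P_2$.*

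**Proof** By an affine change of $x$, assume $a=0$, $s=1$ and $b>0$. Suppose that $d^2=o(\pi\beta^2)$ along a sequence. We pass to subsequences freely. Since $p_1(bz+u,z)\ge\pi g(u)$, we get, for $z=0,1$,

$$
\beta^{-1}\log\frac{p_2}{p_1}(bz+u,z)\to0\quad\text{in measure on bounded sets of }u. \tag{4}
$$

i) Suppose that $b$ is bounded. The log-odds of $z$ given $x$ are affine under $P_2$. By (4), there are affine functions $a_n$ with

$$
|x|-|x-b|-a_n(x)=o(\beta)
$$

locally in measure. Choose a point in each of $[-3,-2]$, $[-1,0]$ and $[b,b+1]$ at which this estimate holds. The first two points show that $a_n$ has slope $o(\beta)$. The last two then give $2b=o(\beta)$, which is impossible.

ii) Suppose that $b\to\infty$. The Laplace marginal of $P_2$ converges locally in measure to $(1-\lim\pi)g$. Its parameters stay in a compact set, since otherwise it would tend to zero locally in measure. Hence its location tends to $0$ and its scale to $1$.

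Write $P_2(z=1\mid x=b+u)=\sigma(wu+k)$. By (4) with $z=1$, the functions $\log\sigma(wu+k)$ converge, up to additive constants, to $u-|u|$. They are concave, so their derivatives converge away from $0$:

$$
\frac{w}{1+e^{wu+k}}\to\begin{cases}2,&u<0,\\0,&u>0.\end{cases}
$$

In particular, $\liminf w\ge2$. Subtracting the reciprocals at $u=-1$ and $u=-2$ gives $e^{k-w}/w\to0$. Therefore $w\to2$ and $e^k\to0$. The derivative at $u=1$ then tends to $2$, a contradiction. ■

**Theorem 7** *There is a non-Laplace Gaussian scale mixture $f$ such that the Laplace score is consistent on every bivariate LiM with noise $f$.*

**Proof** We construct $f$ with $E|e|=1$ and treat the fitted scale. The score with fixed scale $1$ is no smaller and agrees with it at the truth. Other fixed scales follow by rescaling.

Recall that $g=\int_0^\infty\gamma_\zeta\,\zeta e^{-\zeta^2/2}d\zeta$. Choose a nonzero continuous function $\chi$ on $[1,2]$ with $\int\chi=\int\zeta\chi=0$, and set

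$$
\varphi=g^{-1}\int_1^2\chi(\zeta)\gamma_\zeta\,d\zeta,\qquad f=(1+\delta\varphi)g.
$$

The function $\varphi$ is even, bounded and Lipschitz. It is nonzero by uniqueness of Gaussian scale mixing measures, and $\int\varphi g=\int|u|\varphi g=0$. For small $\delta>0$, therefore, $f$ is a non-Laplace Gaussian scale mixture whose best Laplace fit is $g$.

Proposition 4 covers two continuous variables, and (2) covers two binary ones. For a mixed pair $(x,z)$, Lemma 3(b) leaves only the reversed edge to consider.

Let $R$ be the true model with $f$ replaced by $g$. Let $Q$ be any model with the reversed edge and Laplace noise. Regard the true residual $e$ as a function of $(x,z)$, so that $dP=(1+\delta\varphi(e))\,dR$. Put $\Lambda=\log(dR/dQ)$. The variable $\Lambda+\exp(-\Lambda)-1$ is nonnegative and has $R$-mean $\mathrm{KL}(R\|Q)$. Hence the expected negative log-likelihood of $Q$ exceeds $L(\theta_0)$ by

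$$
E_R\big[(1+\delta\varphi(e))\Lambda\big]\ge(1-\delta\|\varphi\|_\infty)\,\mathrm{KL}(R\|Q)-\delta\,|E_Q\varphi(e)|.
$$

Writing $d=d(R,Q)$, it remains to prove

$$
|E_Q\varphi(e)|\le Cd^2, \tag{5}
$$

where, from now on, constants depend only on $\varphi$.

For a Laplace density $q$ with location $a$ and scale $s$, put $\Phi(q)=\int\varphi q$. Near $(a,s)=(0,1)$, we have the $L^1$ expansion

$$
q=g\big[1+a\operatorname{sign}u+(s-1)(|u|-1)\big]+O\big(a^2+(s-1)^2\big).
$$

It gives $\Phi(q)=O(a^2+(s-1)^2)$ and $2d(q,g)\ge\|q-g\|_1\ge c(|a|+|s-1|)$. Away from $(0,1)$, $\Phi$ is bounded and $d(q,g)$ is bounded below. Thus

$$
|\Phi(q)|\le Cd^2(q,g)\quad\text{for all Laplace }q. \tag{6}
$$

One of $R,Q$ is a shift law, with conditional densities $q_0,q_1$ for $x$. The other is a logistic law, with marginal density $q_*$. We have $d^2(q_0,q_1)\le2\beta^2$. For $\bar q=(1-\pi)q_0+\pi q_1$, marginalization gives $d(q_*,\bar q)\le d$, and convexity gives $d^2(q_0,\bar q)\le\pi d^2(q_0,q_1)$. By Lemma 6,

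$$
\pi d^2(q_0,q_1)\le Cd^2,\qquad d^2(q_0,q_*)\le Cd^2. \tag{7}
$$

i) If $Q$ is the shift law, translate so that $e=x$ and $q_*=g$. Then $E_Q\varphi(e)=(1-\pi)\Phi(q_0)+\pi\Phi(q_1)$, and (5) follows from (6) and (7).

ii) If $R$ is the shift law, translate so that $e=x-bz$ and $q_0=g$. Then

$$
E_Q\varphi(e)=\Phi(q_*)+E_QY,\qquad Y=z\big[\varphi(x-b)-\varphi(x)\big].
$$

Both $\Phi(q_*)$ and $E_RY=-\pi\Phi(q_1)$ are $O(d^2)$ by (6) and (7). Also $|Y|\le C\beta z$. By Cauchy–Schwarz, the $L^1$ distance between $R$ and $Q$ on $\{z=1\}$ is at most $d^2+2d\sqrt\pi$. Lemma 6 now gives

$$
|E_QY-E_RY|\le C\beta(d^2+2d\sqrt\pi)\le C'd^2.
$$

This proves (5), so any sufficiently small $\delta$ works. ■

### 3.2. From bivariate to multivariate cases

Identifiability can often be lifted from pairs to larger graphs (Peters et al., 2014). Consistency of the Laplace score cannot.

**Theorem 8** *Let $f\in\mathcal P$ be continuous and positive. The following are equivalent.*

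*(a) $f$ belongs to the Laplace working family.*

*(b) The Laplace score is consistent on every LiM with noise $f$.*

*(c) It is consistent on every LiM with one continuous variable of noise $f$ and at most three binary variables, whose graph is a rooted tree.*

**Proof** Equation (2) gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c). Let $F$ be the distribution function of $f$, and put $\kappa=2f(0)$. The function $M(c)=E\rho(e-c)$ has derivative $(2F(c)-1)/\alpha$, so

$$
M(c)=S(f)+\frac{\kappa c^2}{2\alpha}+o(c^2). \tag{8}
$$

We use threshold variables $y_t=\mathbf 1\{x>t\}$. These are limits, as $w\to\infty$, of logistic variables with predictor $w(x-t)$. In each comparison below, $y_t$ has the same equation in both models, so its loss cancels. The other losses, and the bound (3), converge as $w\to\infty$ when their coefficients are held fixed. A strict loss for the truth therefore persists at finite $w$.

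For a binary variable $z$, write $s=2z-1$. If $E[s\mid\cdot]=m$, the optimal conditional loss is $\log2-m^2/2+o(m^2)$.

i) Let the true graph be $x\to y_0\to z$, with $x=e$ and $E[s\mid y_0]=\delta\operatorname{sign}x$ for small $\delta>0$. The terms of $x$ and $z$ sum to

$$
S(f)+\log2-\delta^2/2+o(\delta^2).
$$

Compare this with $z\to x\to y_0$. The root $z$ costs $\log2$. Use the residual $x-bs$ with $b=\delta/\kappa$. Since $\operatorname{sign}(x)(|x-b|-|x+b|)=-2\min(|x|,b)$,

$$
E\rho(x-bs)=\frac{M(b)+M(-b)}2-\frac\delta\alpha E\min(|e|,b)=S(f)-\frac{\delta^2}{2\alpha\kappa}+o(\delta^2).
$$

Consistency implies

$$
\alpha\kappa\ge1. \tag{9}
$$

ii) Fix $t>0$. Let $z$ be a fair root, let $x=e+bs$, and let $y_0,y_t$ be children of $x$. The terms of $z$ and $x$ sum to $\log2+S(f)$.

In the competing graph, $x$ is a root with children $y_0,y_t$, and these are the parents of $z$. By (3) and (8), $x$ costs at most $S(f)+\kappa b^2/(2\alpha)+o(b^2)$.

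The thresholds define three cells, $I_1=(-\infty,0]$, $I_2=(0,t]$ and $I_3=(t,\infty)$. With $p_j=P(e\in I_j)$,

$$
P(x\in I_j\mid s)=p_j+sbv_j+o(b),\qquad (v_1,v_2,v_3)=\big(-f(0),\,f(0)-f(t),\,f(t)\big).
$$

Hence $E[s\mid x\in I_j]=bv_j/p_j+o(b)$. A logistic regression on $y_0,y_t$ fits the three cells exactly, so $z$ costs

$$
\log2-\frac{b^2}2J+o(b^2),\qquad J=\sum_j\frac{v_j^2}{p_j}.
$$

Consistency and (9) give $J\le\kappa/\alpha\le\kappa^2$.

Let $(\epsilon_1,\epsilon_2,\epsilon_3)=(-1,1,1)$. Then $\sum_j\epsilon_jv_j=\kappa$, and therefore

$$
\sum_jp_j\Big(\frac{v_j}{p_j}-\kappa\epsilon_j\Big)^2=J-\kappa^2\le0.
$$

It follows that $J=\kappa^2$, that $\kappa=1/\alpha$, and that $f(t)=(1-F(t))/\alpha$. Since $t>0$ was arbitrary and $F(0)=1/2$, we obtain $1-F(t)=\frac12e^{-t/\alpha}$. The same argument applied to $-e$ determines the left half of $f$, which proves (a). ■

These failures occupy open sets of coefficients. If the noises are held fixed and $\theta_0$ is perturbed, all variables converge in $L^2$ as the perturbation vanishes, so the strict inequalities persist. In particular, we may add small edges until $G_0$ is complete. A wrong orientation of the true skeleton then wins. Hence the search over orientations in the second phase of Zeng et al. (2022) cannot repair the error, even if it is exhaustive.

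## 4. General Score Functions

We now ask whether another score could be robust, or whether the failure depends on sharp thresholds. Call a LiM *$\varepsilon$-weak* if all $|b_{ij}|\le\varepsilon$ and $E|\sigma(\eta_i^{\theta_0})-\frac12|\le\varepsilon$ for all $i\in\mathcal D$. In such a model every binary variable is nearly a fair coin, even given its parents.

**Proposition 9 (Noise exchange)** *Let $f,g\in\mathcal P$ and $\varepsilon>0$. There are $\varepsilon$-weak LiMs $P^n$, each with one continuous variable $x$ of noise $f$, and competing parameters $\theta_n$, such that:*

*(a) the parents of $x$ under $\theta_n$ are its true children, and its children are its true parents;*

*(b) the density $g_n$ of its residual under $\theta_n$ converges to $g$ in $\mathcal P$;*

*(c) $\mathrm{KL}(P^n\|P^n_{\theta_n})\to0$.*

**Proof** Write $\Rightarrow$ for convergence in law together with convergence of second moments. Entropy is upper semicontinuous under $\Rightarrow$, because

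$$
h(v)=\tfrac12\log2\pi+\tfrac12\int u^2v-\mathrm{KL}(v\|\gamma_1)
$$

and relative entropy is weakly lower semicontinuous (Posner, 1975). For $v\in\mathcal P$, put $v_\tau=v*\gamma_\tau$. Convolution does not decrease entropy, so $h(v_\tau)\to h(v)$ as $\tau\to0$.

*Step 1: encoding a real number by weak bits.* Fix $\tau>0$, and let $w=2/(\tau\sqrt N)$. Let $k(z\mid u)$ be the law of $N$ independent bits with success probability $\sigma(wu)$. Define

$$
T(z)=\tau^2w\sum_{j=1}^N\big(z_j-\tfrac12\big),\qquad A_N(u)=N\log\cosh(wu/2).
$$

Then

$$
k(z\mid u)=2^{-N}\exp\{uT(z)/\tau^2-A_N(u)\}.
$$

Moreover $0\le A_N(u)\le u^2/(2\tau^2)$, and $A_N$ converges locally uniformly to this upper bound.

Given $u$, the statistic $T$ has mean $\tau\sqrt N\tanh(u/(\tau\sqrt N))$, which tends to $u$ and is bounded by $|u|$ in absolute value. Its variance is at most $\tau^2$ and tends to $\tau^2$. If $u\sim v\in\mathcal P$, the central limit theorem and dominated convergence give

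$$
(u,T)\Rightarrow(u,u+\tau Z), \tag{10}
$$

where $Z$ is an independent standard Gaussian.

Let $k_v(z)=\int k(z\mid u)v(u)\,du$. The log-ratio $\log\{k(z\mid u)/k_v(z)\}$ equals $\iota_{v,N}(T(z),u)$, where

$$
\iota_{v,N}(t,u)=\frac{ut}{\tau^2}-A_N(u)-\log\int\exp\Big\{\frac{u't}{\tau^2}-A_N(u')\Big\}v(u')\,du'.
$$

The range of $T$ lies in $|t|\le\tau\sqrt N$. On this range the exponent in the integral is at most $t^2/\tau^2$, because $ay-\log\cosh y\le a^2$ for $|a|\le1$. Jensen's inequality bounds the logarithm of the integral below by $-C(1+|t|)$. Thus $|\iota_{v,N}(t,u)|\le C(1+t^2+u^2)$ uniformly in $N$. By dominated convergence, whenever $(t_N,u_N)\to(t,u)$,

$$
\iota_{v,N}(t_N,u_N)\to\log\gamma_\tau(t-u)-\log v_\tau(t). \tag{11}
$$

*Step 2: the exchange.* Generate two blocks of $N$ bits and a continuous variable by

$$
y\sim k_g,\qquad x=T(y)+e,\qquad z\sim k(\cdot\mid x-T(y)),
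$$

where $e\sim f$ is independent of $y$. The competitor reads the data backwards. It assigns the law $k_f$ to $z$, uses the residual $r=x-T(z)$, and assigns the law $k(\cdot\mid r)$ to $y$.

By (10), with independent $u\sim g$, $e\sim f$ and standard Gaussians $Z_1,Z_2$,

$$
(T(y),e,T(z),r)\Rightarrow(u+\tau Z_1,\;e,\;e+\tau Z_2,\;u+\tau Z_1-\tau Z_2). \tag{12}
$$

The competitor's binary loss minus the true binary loss is

$$
B=E\,\iota_{f,N}(T(z),e)-E\,\iota_{g,N}(T(y),r).
$$

The squares of the variables in (12) are uniformly integrable, so we may take expectations in (11). Since $T(z)-e=T(y)-r$, the Gaussian terms cancel. Hence, as $N\to\infty$,

$$
B\to h(f_\tau)-h(g_\tau). \tag{13}
$$

*Step 3: making both models LiMs.* The kernels $k(z\mid x-T(y))$ and $k(y\mid x-T(z))$ are already logistic. It remains to realize $k_g$ and $k_f$. For this we use a stochastic one-hidden-layer network, in the spirit of Cybenko (1989) and Neal (1992).

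The functions $m\mapsto\sigma(am+c)$ with $N|a|+|c|\le\varepsilon$ span all functions on $\{0,\dots,N\}$. To see this, take a vector orthogonal to them. By analyticity, it is orthogonal to these functions for all $(a,c)$. It is therefore orthogonal to their step-function limits, and so it is zero.

Under $k_g$, the log-odds of $y_j$ given the preceding bits depend only on $m_j=y_1+\dots+y_{j-1}$. They can therefore be written as a finite sum

$$
\psi_j(m_j)=\sum_l\beta_{jl}\,\sigma(a_{jl}m_j+c_{jl}),\qquad N|a_{jl}|+|c_{jl}|\le\varepsilon.
$$

For each $l$, insert $K$ auxiliary bits with predictor $a_{jl}m_j+c_{jl}$, and make each a parent of $y_j$ with coefficient $\beta_{jl}/K$. Given $y_1,\dots,y_{j-1}$, the predictor of $y_j$ has mean $\psi_j(m_j)$ and variance $O(1/K)$.

Construct auxiliary bits for the block $z$ in the same way, using $k_f$. In the true model they are children of the preceding $z$'s and have no children. In the competitor they are the parents of $z_j$, while the auxiliary bits of $y$ have no children. Both graphs are acyclic. The true order is the $y$-block with its auxiliary bits, then $x$, then the $z$-block with its auxiliary bits. The competitor interchanges the blocks, which gives (a).

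Each auxiliary bit has the same equation in both models, so its loss cancels. Let $K\to\infty$ with $N$ fixed. The law of $y$ tends to $k_g$, while $(e,z)$ keeps its law and remains independent of $y$. Since $\ell$ is 1-Lipschitz in its predictor, the loss difference converges to that of Step 2. So do the law and the second moment of $r$.

The true edge coefficients are $\tau^2w$, $w$, $-\tau^2w^2$, $a_{jl}$ and $\beta_{jl}/K$. The mean deviation of the success probability from $1/2$ is at most $wE|e|/4$ for $z_j$, at most $wE|u|/4+o(1)$ for $y_j$, and at most $\varepsilon/4$ for an auxiliary bit. The model is therefore $\varepsilon$-weak when $N$, and then $K$, is large.

*Step 4: the limit.* Let $\tau\to0$, choosing $N$ and $K$ sufficiently large at each stage. By (12) and (13), we obtain $g_n\Rightarrow g$ and $B_n\to h(f)-h(g)$. Equation (2) with $S=h$ gives

$$
0\le\mathrm{KL}(P^n\|P^n_{\theta_n})=h(g_n)-h(f)+B_n=h(g_n)-h(g)+o(1).
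$$

Upper semicontinuity of $h$ now gives both (c) and $h(g_n)\to h(g)$.

Finally, $\bar g_n=(g_n+g)/2\Rightarrow g$. Hence the nonnegative quantity

$$
\mathrm{KL}(g_n\|\bar g_n)+\mathrm{KL}(g\|\bar g_n)=2h(\bar g_n)-h(g_n)-h(g)
$$

tends to zero. Pinsker's inequality gives $g_n\to g$ in $L^1$. The second moments also converge, so Scheffé's lemma gives (b). ■

**Theorem 10** *Let $S$ be a residual score.*

*(a) Fix $f_1,\dots,f_m\in\mathcal P$. Over all LiMs with $m$ continuous variables having these noises and any number of binary variables,*

$$
\sup\Big[L(\theta_0)-\inf_\theta L(\theta)\Big]=\sum_{i=1}^m\big[\Delta(f_i)-\Delta_*\big].
$$

*(b) The score is consistent at $\mathcal N$ if and only if every $f\in\mathcal N$ is a global minimizer of $S-h$ on $\mathcal P$.*

*For every $\varepsilon>0$, both statements remain true when the true model is required to be $\varepsilon$-weak.*

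**Proof** The upper bound in (a) follows from (2). For any $f,g\in\mathcal P$, Proposition 9, equation (2) and the semicontinuity of $S$ give $\varepsilon$-weak models with

$$
\liminf_n\big[L(\theta_0)-L(\theta_n)\big]\ge\Delta(f)-\Delta(g). \tag{14}
$$

Take a disjoint union of such models, one for each $f_i$, and let $\Delta(g)$ approach $\Delta_*$. This proves (a).

If every noise minimizes $\Delta$, then (2) gives $L(\theta)\ge L(\theta_0)\ge L(G_0)$ for all $\theta$, which is consistency.

Conversely, suppose that $\Delta(f)>\Delta(g)$ for some $f\in\mathcal N$ and $g\in\mathcal P$. By (14), one of the constructed models has $L(\theta)<L(\theta_0)$. If $L(G_0)=L(\theta_0)$, the score is inconsistent on that model.

Otherwise $L(G_0)<L(\theta_0)$. On $G_0$, the binary terms are minimized by the true coefficients, so $S(e+a^\top y)<S(e)$ for some vector $a$. Now take the model consisting of the $y$-block, its auxiliary bits, and an isolated variable $x=e$. It is $\varepsilon$-weak, and adding the edges $y\to x$ strictly lowers its score. The score is again inconsistent. ■

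**Corollary 11** *(a) A working likelihood is consistent at $f$ if and only if $\inf_{q\in\mathcal Q}\mathrm{KL}(f\|q)=0$. The supremum of the margin by which the true graph loses is $\sum_i\inf_{q\in\mathcal Q}\mathrm{KL}(f_i\|q)$.*

*(b) Suppose that $S(r)$ depends only on finitely many moments $E\phi_k(r-Er)$. If $S$ is consistent at a centered density $f$, then $f$ is the unique maximizer of entropy among centered densities in $\mathcal P$ with the same moments.*

*(c) No residual score that is continuous in the norm $\int(1+u^2)|\cdot|$ is consistent at all Gaussian scale mixtures.*

**Proof** Part (a) follows from Theorem 10, Lemma 3(b) and $\Delta_*=0$.

In (b), $S$ is constant on the stated convex set, so minimizing $S-h$ there means maximizing $h$. Strict concavity of $h$ gives uniqueness.

For (c), consistency would make $S-h$ constant on the scale mixtures. Take a centered Laplace density $q$, and put $f_n=(1-1/n)q+(1/n)\gamma_{\exp(-n^2)}$. Then $f_n\to q$ in the stated norm, but

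$$
h(f_n)\le\log2+(1-1/n)h(q)+h(\gamma_{\exp(-n^2)})/n\to-\infty.
$$

This contradicts continuity of $S$. ■

For the Laplace family the infimum in (a) is attained. The Laplace score is therefore consistent at $f\in\mathcal P$ exactly when $f\in\mathcal Q$, with no continuity or positivity assumption. Part (c) contrasts with Proposition 4, where a score that is continuous in this norm handles all Gaussian scale mixtures.

## 5. Examples

We use the fitted-scale Laplace score. Standard logistic noise is a Gaussian scale mixture (Andrews and Mallows, 1974) and satisfies Condition 1 of Zeng et al. (2022). It causes no error on continuous data. Here $\alpha=2\log2$ and $\kappa=1/2$, so (9) fails. For small $\delta$, the chain $z\to x\to y_0$ beats the true chain $x\to y_0\to z$ by at least $\frac12(1/\log2-1)\delta^2+o(\delta^2)$.

By Corollary 11, the worst-case margin per continuous variable is $1+\log(2\alpha)-h(f)$.

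| Noise | Worst-case margin (nats) |
|---|---|
| Laplace | $0$ |
| Logistic | $\log(4\log2)-1\approx0.020$ |
| Uniform | $1-\log2\approx0.307$ |
| Exponential | $\log(2\log2)\approx0.327$ |

By Theorem 5, each of the last three noises already leads to a reversed edge in some bivariate model. The same holds for gamma noise, finite-variance Student noise and finite Gaussian mixtures.

## 6. Conclusions

We determined the noises at which a residual score, combined with the logistic likelihood, is consistent for linear mixed data. A working likelihood is consistent only at noises that its family approximates arbitrarily well in relative entropy. A guarantee over a class of noises therefore requires a working family that covers the class, or a score that agrees on it with the entropy up to a constant.

Several questions remain. First, the number of variables needed in Theorem 8 is three or four, and we have not decided which. Second, our results describe the worst case at the population level, and do not say how often errors occur for randomly drawn coefficients. Third, the weak models of Section 4 have many variables and large in-degrees. It would be useful to know how much robustness returns when the total incoming weight of each variable is small.

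## References

S. Amari, T.-P. Chen, and A. Cichocki. Stability analysis of learning algorithms for blind source separation. *Neural Networks*, 10, 1997.

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, 36, 1974.

A. Chaudhuri, A. Bhattacharya, and Y. Ni. Consistent DAG selection for Bayesian causal discovery under general error distributions. arXiv preprint, 2025.

A. Chaudhuri, A. Bhattacharya, and Y. Ni. MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. arXiv:2609.30643, 2026.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 1989.

C. Li and S. Shimizu. Combining linear non-Gaussian acyclic model with logistic regression model for estimating causal structure from mixed continuous and discrete data. arXiv:1802.05889, 2018.

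T. N. Maeda, S. Shimizu, and H. Matsui. Density ratio-based causal discovery from bivariate continuous-discrete data. arXiv:2505.08371, 2025.

S. Mishra and U. Mitra. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942, 2026.

R. M. Neal. Connectionist learning of belief networks. *Artificial Intelligence*, 56, 1992.

C. Nowzohour and P. Bühlmann. Score-based causal learning in additive noise models. *Statistics*, 50, 2016.

J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15, 2014.

D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Transactions on Signal Processing*, 48, 2000.

E. C. Posner. Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory*, 21, 1975.

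R. J. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. *Annals of Statistics*, 40, 2012.

C. Schultheiss and P. Bühlmann. On the pitfalls of Gaussian likelihood scoring for causal discovery. *Journal of Causal Inference*, 11, 2023.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

W. Wei, F. Lu, and C. Liu. Mixed causal structure discovery with application to prescriptive pricing. In *IJCAI*, 2018.

R. Yao, T. Verdonck, and J. Raymaekers. Causal discovery in mixed additive noise models. In *AISTATS*, PMLR 258, 2025.

Y. Zeng, S. Shimizu, H. Matsui, and F. Sun. Causal discovery for linear mixed data. In *Conference on Causal Learning and Reasoning*, PMLR 177, 2022.
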